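# FROM HESSIAN MOMENTS TO TEST ERROR: TIGHT RATES FOR SHARPNESS-AWARE MINIMIZATION UNDER SPARSE OVERPARAMETERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear stability of stochastic sharpness-aware minimization (SAM) involves four moments of the per-example Hessian, whereas that of SGD involves two. We show that this difference changes the exponent of the worst-case test error. We study ReLU networks of depth $L\ge3$ with block-diagonal connectivity, and predict with the median of randomly pruned subnetworks. With a suitably scaled radius, every stable minimum of SAM has test error $\tilde O(n^{-(4L-8)/(5L-8)})$ on $n$ samples. This holds at any width, for any data distribution and without any bound on the weights. The corresponding rate for SGD with a tuned step size is $n^{-(2L-4)/(3L-4)}$. Both rates are tight up to logarithms, and the gap between them opens only as the network becomes wide. The sparsity pattern is essential, since no such guarantee holds for dense or randomly masked networks.

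## 1 INTRODUCTION

An overparameterized network fits its training data in many ways, and an optimizer is stable at only some of these fits. When does stability alone ensure that a fit generalizes, and can it distinguish one optimizer from another?

Shin et al. (2023) bring this question to SAM (Foret et al., 2021). Their stability condition contains third and fourth moments of the Hessian, which are absent for SGD. In their experiments, both the advantage of SAM and its best radius grow with model size, and the advantage is larger in wide sparse models than in small dense ones. They suspect that the stability analysis is connected to generalization, but leave the connection unproved.

There is a serious obstacle. Wen et al. (2023) show that, at every depth, a flattest minimum of a dense ReLU network can simply memorize the sample. Existing positive results on stable minima of ReLU networks concern two layers and rely on the geometry of the inputs.

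Sparse overparameterization removes this obstacle. If a deep network consists of parallel blocks, it can flatten a prediction by spreading it over many of them. A rule common to all examples can use every block, whereas memorized examples must divide the blocks among themselves. Memorization therefore appears in the upper tail of the per-example sharpness, which is what higher moments control.

We establish four results: (i) stable minima of deep block-sparse networks generalize after pruning and voting, at a rate set by the number of controlled moments; (ii) these rates are tight, so the worst-case advantage of SAM is polynomial and grows with width; (iii) with randomized step sizes, limit points of the nonlinear iteration also generalize, at a slower rate; (iv) stability gives no such guarantee for dense or randomly masked networks.

## 2 BACKGROUND

Let $(x_i,y_i)_{i\le n}$, $n\ge3$, be independent draws from a distribution $\mathbb P$ on $\mathbb R^d\times\mathbb R$. The first coordinate of $x$ equals $1$ and supplies the first-layer bias. We write $\mathbb P_n,\mathbb E_n$ for empirical averages and $C$ for absolute constants. A model $f=f_\theta$ is trained on the losses $\ell_i=\frac12(f(x_i)-y_i)^2$. The test error of a predictor $F$ is
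$$\operatorname{err}(F)=\mathbb P\big(|F(x)-y|>1/2\big).$$
For labels $\pm1$, this bounds the classification error.

### 2.1 SHARPNESS-AWARE MINIMIZATION

As in the theory of Shin et al. (2023), we use unnormalized stochastic SAM:
$$\theta_{t+1}=\theta_t-\eta\nabla\ell_B\big(\theta_t+\rho\nabla\ell_B(\theta_t)\big).\tag{1}$$
Here $\ell_B$ is the average loss on a fresh uniformly random set $B$ of $b$ indices. SGD is the case $\rho=0$. Gradients are computed by backpropagation, with $\sigma'(0)=0$ for the ReLU $\sigma$.

**Definition 1.** *(Minimum) A parameter $\theta$ is a minimum if $f(x_i)=y_i$ for all $i$ and the set of active units on each $x_i$ is constant near $\theta$.*

The second condition holds if every hidden unit has either a nonzero preactivation or only inactive inputs, as in all our constructions. At a minimum, the Hessian of $\ell_i$ is $H_i=g_ig_i^\top$ with $g_i=\nabla_\theta f(x_i)$. We call $h(x)=\|\nabla_\theta f(x)\|^2$ the sharpness at $x$, and put $h_i=h(x_i)$.

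**Definition 2.** *(Linear stability) Let $H_B=\frac1b\sum_{i\in B}H_i$ and $A_B=H_B+\rho H_B^2$. A minimum is stable if the iteration $\xi_{t+1}=(I-\eta A_B)\xi_t$ satisfies $\sup_t\mathbb E\|\xi_t\|^2\le M\|\xi_0\|^2$ for some $M$ and all $\xi_0$.*

Throughout, $\lambda>0$ denotes the solution of $\eta\lambda(1+\rho\lambda)=2$.

### 2.2 SPARSE OVERPARAMETERIZATION OF NEURAL NETWORKS

A block is a dense network
$$\phi(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))$$
with scalar output, depth $L\ge3$, hidden width $w$ and $D$ weights. Our model is a sum $f=\phi_1+\dots+\phi_m$ of blocks, with all weights trainable. Equivalently, it is an MLP of width $mw$ whose hidden-to-hidden matrices are block diagonal. We overparameterize by increasing $m$. Define
$$\gamma=1-\frac2L,\qquad \beta_p=\frac{p\gamma}{1+p\gamma},\qquad m_{\rm eff}=m\Big(\frac{b\lambda}{L}\Big)^{1/\gamma}.$$
The effective width $m_{\rm eff}$ depends only on the architecture and the hyperparameters. It decreases in both $\eta$ and $\rho$.

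**Definition 3.** *(Pruned median) For independent uniform indices $J_1,\dots,J_K\in[m]$, let $f_J=\frac mK\sum_{k\le K}\phi_{J_k}$. Let $\bar f_K(x)$ be a median of $f_J(x)$ over $J$.*

The mean of $f_J(x)$ is $f(x)$. Taking the median instead requires neither labels nor retraining.

## 3 GENERALIZATION ANALYSIS OF SAM UNDER OVERPARAMETERIZATION

Three lemmas lead to the upper bound. The first holds for any architecture.

**Lemma 4.** *Let $\psi(t)=t^2(1+\rho t)^2$.*

*(a) A minimum is stable if and only if $\eta\,\mathbb E\operatorname{tr}(A_B\Sigma A_B\Sigma)\le2\,\mathbb E\operatorname{tr}(A_B\Sigma^2)$ for every symmetric $\Sigma$.*

*(b) Every stable minimum satisfies $\mathbb E_n\psi(h/b)\le\psi(\lambda)$.*

*(c) Every minimum with $\max_ih_i\le\lambda$ is stable.*

**Lemma 5.** *For all $\theta$ and $x$, we have $h(x)\ge L\|x\|^{2/L}\sum_j|\phi_j(x)|^{1+\gamma}$.*

Since $1+\gamma>1$, small sharpness forces a prediction to be shared among many blocks. A small random subnetwork then reproduces it.

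**Lemma 6.** *Fix $m,K$ and set $\bar h_K=2^{-11}L(K/m)^\gamma$. With probability at least $1-\alpha$, every $\theta$ satisfies*
$$\operatorname{err}(\bar f_K)\le4\,\mathbb P_n\big(|f-y|>\tfrac14\ \text{ or }\ h>\bar h_K\big)+C\,\frac{KDL\log^3n+\log(1/\alpha)}n.$$
*The same bound holds for $\mathbb P\big(|f(x)-y|>\frac34\text{ and }h(x)\le\bar h_K\big)$.*

**Theorem 7.** *Let $p=4$ if $\rho\ge\eta$, and $p=2$ otherwise. Suppose that*
$$\Delta:=\frac{(1+m_{\rm eff})DL\log^3n}{n}\le1,$$
*and set $K=\lceil2^{11/\gamma}m_{\rm eff}\Delta^{\beta_p-1}\rceil$. For every distribution, with probability at least $1-\alpha$, every stable minimum satisfies*
$$\operatorname{err}(\bar f_K)\le C\Big(\Delta^{\beta_p}+\frac{\log(1/\alpha)}n\Big).$$

The proofs are in Appendix A. The following remarks explain the scope of the theorem.

- **Stable minima exist at bounded effective width.** Suppose a teacher with $m_0$ blocks is a minimum and has $h_i\le h^\circ$. For $m=qm_0$, copy each block $q$ times and multiply every matrix by $q^{-1/L}$. This preserves $f$ and multiplies $h$ by $q^{-\gamma}$. By Lemma 4(c), the result is stable when $\lambda=q^{-\gamma}h^\circ$. Then $m_{\rm eff}=m_0(bh^\circ/L)^{1/\gamma}$, however large $m$ is.

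- **The radius grows with width.** At fixed $\eta$, keeping $m_{\rm eff}$ constant means $\rho\asymp m^{2-4/L}$. For labels $\pm1$, this is the largest possible order. Indeed, Lemma 5 and Hölder's inequality give $h_i\ge Lm^{-\gamma}$, so Lemma 4(b) excludes all minima when $m_{\rm eff}<1$.

- **The unpruned network is reliable where it is flat.** The same bound controls the probability that $|f(x)-y|>3/4$ and $h(x)\le\bar h_K$. The latter condition can be checked without a label.

- **The median cannot be replaced by the mean.** Let the inputs be atomless on a sphere. Cover nearly all of their mass by finitely many caps containing no training point. For each cap, append a block that is active only there and has a huge output weight. Stability is unaffected, and the number of added blocks does not depend on $m$. Yet $\operatorname{err}(f)$ is now close to $1$.

## 4 SEPARATION OF SAM FROM SGD UNDER OVERPARAMETERIZATION

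Two different upper bounds do not by themselves separate the algorithms. Stability says more than Lemma 4(b): for $b=1$, an example whose gradient is orthogonal to all the others must itself have $h_i\le\lambda$. Nevertheless, both exponents are exact. We construct minima at which frequent examples damp the unstable directions created by rare, memorized ones.

**Theorem 8.** *Let $b=1$, $d\ge L+3$, $w\ge2L+2$ and $\varepsilon>0$. Let $p=2$ if $\rho=0$, and $p=4$ otherwise. There are $c,n_0>0$, depending only on $L$ and $\varepsilon$, such that the following holds whenever $m,n\ge n_0$ and $m_{\rm eff}\ge1+\varepsilon$. For some distribution with $y\equiv1$ and $\|x\|^2\le2$, with probability at least $3/4$, there is a stable minimum whose blocks all vanish on a set of probability at least*
$$\frac c{\log n}\min\Big\{1,\ \frac mn,\ \Big(\frac{m_{\rm eff}}n\Big)^{\beta_p}\Big\}.\tag{2}$$

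The proof is in Appendix B. Because every block vanishes, (2) bounds the error of $f$, of every $f_J$ and of every $\bar f_K$ from below.

Conversely, the VC bound in Appendix A, applied to the whole network, gives $\operatorname{err}(f)=\tilde O(m/n)$ at every minimum for a fixed block shape. Together with Theorem 7, this shows that (2) is the worst-case error up to logarithms, both for SGD and for SAM with $\rho\ge\eta$. The table lists the resulting orders. "Tuned" means that $m_{\rm eff}$ is held at a constant greater than $1$.

| Width | SGD, $\eta$ fixed | SGD, $\eta$ tuned | SAM, $\eta$ fixed, $\rho$ tuned |
|---|---|---|---|
| $m\le n^{1-\beta_4}$ | $m/n$ | $m/n$ | $m/n$ |
| $n^{1-\beta_4}\le m\le n^{1-\beta_2}$ | $m/n$ | $m/n$ | $n^{-\beta_4}$ |
| $m\ge n^{1-\beta_2}$ | $\min\{1,m/n\}$ | $n^{-\beta_2}$ | $n^{-\beta_4}$ |

At depth three, $\beta_2=2/5$ and $\beta_4=4/7$. If $\rho$ is also held fixed, then $m_{\rm eff}\asymp m$ and SAM has the same order as untuned SGD. The separation can moreover be realized on a single distribution.

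**Corollary 9.** *Fix $b=1$, a block shape as in Theorem 8 and $\varepsilon\in(0,1)$. Let $n$ be large, $m\ge n^{1-\beta_2}$ and $\eta_{\max}=2m^\gamma/L$. There is a distribution with the following properties.*

*(a) SGD has no stable minimum when $\eta>\eta_{\max}$.*

*(b) With probability at least $3/4$, some minimum is stable for SGD at every $\eta\le(1-\varepsilon)\eta_{\max}$, and its predictors $f$ and $\bar f_K$, for all $K$, have error $\Omega(n^{-\beta_2}/\log n)$.*

*(c) For every $\eta\le\eta_{\max}/4$, there are $\rho$ and $K$ such that SAM has stable minima and, with probability at least $1-1/n$, all of them satisfy $\operatorname{err}(\bar f_K)=\tilde O(n^{-\beta_4})$.*

## 5 LIMIT POINTS OF THE NONLINEAR ITERATION

A stochastic iteration can converge to a minimum that is unstable in mean square. If the step size is randomized, a guarantee survives without any stability assumption.

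**Theorem 10.** *Run (1) with $b=1$, any $\rho\ge0$, independent step sizes uniform on $[0,\eta]$, and an independent initialization that has a density. Suppose $\Delta\le1$ and set $K=\lceil2^{11/\gamma}m_{\rm eff}\Delta^{-1/2}\rceil$. With probability at least $1-\alpha$, if the iterates converge to a minimum, then that minimum satisfies*
$$\operatorname{err}(\bar f_K)\le C\Big(\frac1{\log(2/\Delta)}+\frac{\log(1/\alpha)}n\Big).$$

The proof is in Appendix C. At bounded effective width, convergence to a minimum therefore implies vanishing test error, whatever the size of the network or the scale of the initialization.

## 6 THE ROLE OF THE SPARSITY PATTERN

Shin et al. (2023) observe that the behavior of SAM depends on how the parameters are arranged as well as on their number. For stability, the arrangement is decisive. In a dense network, the memorizing solution of Wen et al. (2023) is at least as stable as any other minimum.

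**Proposition 11.** *Let the inputs be atomless with constant norm, and let $y\in\{\pm1\}$. Suppose a minimum of some dense depth-$L$ network is stable for $(b,\eta,\rho)$. Then, almost surely, every dense depth-$L$ network of width at least $n$ has a stable minimum whose hidden units all vanish outside a set of arbitrarily small probability.*

Under random masks, stability places essentially no restriction on the function.

**Proposition 12.** *Let $F$ be a dense network of depth $L-1$ that fits the sample, with no label and no training preactivation equal to zero. Keep each hidden-to-hidden weight of a depth-$L$ network independently with a fixed probability in $(0,1)$. With probability tending to one as the width grows, for every $(b,\eta,\rho)$ the masked network has a stable minimum that computes exactly $F$.*

Both are proved in Appendix D.

## 7 RELATED WORK

Linear stability of SGD was developed by Wu et al. (2018), Ma & Ying (2021) and Mulayoff & Michaeli (2024), and Lemma 4(a) is the standard second-moment criterion from this line of work. Wu & Su (2023) derive a trace bound that Lemma 4(b) extends. They use it to prove generalization for two-layer ReLU networks without biases on the uniform sphere. Wen et al. (2023) show that biases destroy the link between flatness and generalization. The one-block case of Lemma 5 is the inequality underlying their result.

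The closest positive result is that of Liang et al. (2026). They study gradient descent on two-layer networks with small receptive fields, and obtain a rate near $n^{-1/6}$ for uniform spherical inputs and bounded outputs. They also show that their condition fails without distributional assumptions, and they leave deep networks open. Their bound concerns the network itself, while ours concerns its pruned median. To our knowledge, Theorem 7 is the first guarantee for stable minima of deep ReLU networks that is independent of width, weight norms and distribution.

For SAM, Shin et al. (2023) and Deng & Pang (2026) derive curvature bounds from stability. Generalization has been analyzed for diagonal linear networks (Andriushchenko & Flammarion, 2022), a two-layer signal-plus-noise model (Chen et al., 2023), and linearly or NTK-separable data (Sun & Lin, 2026).

Lemma 6 combines Maurey-type subsampling, as used by Schapire et al. (1998), with the median-of-means device. Bounding the error of a compressed network follows Arora et al. (2018). Appendix C draws on the Lyapunov-exponent viewpoint of Chemnitz & Engel (2025) and the covering argument of Lee et al. (2016). Proposition 12 is a counterpart to the arbitrarily sharp minima of Dinh et al. (2017).

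## 8 DISCUSSION

The bound in Section 3 concerns unnormalized SAM and squared loss. The network may be arbitrarily large, but each block must be small relative to the sample. We do not treat the normalized update.

The comparison in Section 4 is between the worst stable minima of the two algorithms. We do not claim that SGD reaches our construction from a typical initialization. The lower bound is tight in $n$, $m$ and $m_{\rm eff}$. It does not address the dependence on $D$, or step sizes within a factor $1-o(1)$ of $\eta_{\max}$.

The guarantee in Section 5 is conditional on convergence and does not separate SAM from SGD.

Section 6 implies that the gains observed under unstructured random pruning need an explanation beyond linear stability.

## 9 CONCLUSION

In deep block-sparse networks, the Hessian moments that an optimizer controls determine the worst-case test error of its stable minima. SGD controls two moments and SAM controls four. This makes no difference in narrow networks. In wide networks it gives SAM a polynomially better rate, provided that its radius grows with the width.

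## A PROOF OF THEOREM 7

We use three published results.

**(F1)** (von Bahr & Esseen, 1965). For independent centered variables and $1\le a\le2$, we have $\mathbb E|\sum_kX_k|^a\le2\sum_k\mathbb E|X_k|^a$.

**(F2)** (Bartlett et al., 2019). A ReLU architecture with $N$ weights and $L$ layers has pseudodimension at most $CNL\log N$.

**(F3)** (Vapnik's relative deviation bound; Anthony & Shawe-Taylor, 1993). For a class of sets with growth function $\Pi$, with probability at least $1-\alpha$, every set $S$ in the class satisfies
$$\mathbb P(S)\le2\mathbb P_n(S)+\frac4n\log\frac{4\Pi(2n)}\alpha.$$

*Proof of Lemma 4.* Write $A=A_B$ and $T\Sigma=\mathbb E(I-\eta A)\Sigma(I-\eta A)$. On symmetric matrices, $T$ is self-adjoint for the Frobenius inner product and preserves positive semidefiniteness. Since $\mathbb E\|\xi_t\|^2=\operatorname{tr}T^t(\xi_0\xi_0^\top)$, stability means that the powers of $T$ are bounded. This is equivalent to $\|T\|\le1$.

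Splitting $\Sigma$ into positive and negative parts gives $|\langle\Sigma,T\Sigma\rangle|\le\langle|\Sigma|,T|\Sigma|\rangle$. Thus $\|T\|\le1$ if and only if $\langle\Sigma,T\Sigma\rangle\le\|\Sigma\|_F^2$ for all symmetric $\Sigma$. Expanding gives (a).

Take $\Sigma=I$. Since $A$ has rank at most $b$,
$$\eta\,\mathbb E\operatorname{tr}A^2\le2\,\mathbb E\operatorname{tr}A\le2\sqrt{b\,\mathbb E\operatorname{tr}A^2}.$$
Hence $\mathbb E\operatorname{tr}\psi(H_B)=\mathbb E\operatorname{tr}A^2\le4b/\eta^2=b\psi(\lambda)$. The matrix $(g_i^\top g_j/b)_{i,j\in B}$ has the same nonzero eigenvalues as $H_B$, and its diagonal entries are $h_i/b$. Convexity of $\psi$ on $[0,\infty)$ gives $\operatorname{tr}\psi(H_B)\ge\sum_{i\in B}\psi(h_i/b)$. Averaging over $B$ proves (b).

Under the hypothesis of (c), $\|H_B\|\le\lambda$, so $\|I-\eta A_B\|\le1$ for every batch. ∎

*Proof of Lemma 5.* In one block, let $a_0=x$, $z_l=W_la_{l-1}$ and $a_l=\sigma(z_l)$. Let $\delta_l=\partial\phi/\partial z_l$, with $\delta_L=1$. Backpropagation gives $\nabla_{W_l}\phi=\delta_la_{l-1}^\top$ and, for $l<L$,
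$$\langle\delta_l,z_l\rangle=\langle\delta_l,a_l\rangle=\langle\delta_{l+1},z_{l+1}\rangle.$$
All these inner products therefore equal $\phi(x)$. By Cauchy–Schwarz,
$$\prod_{l=1}^L\|\nabla_{W_l}\phi\|_F=\|x\|\prod_{l=1}^{L-1}\|\delta_l\|\|a_l\|\ge\|x\|\,|\phi(x)|^{L-1}.$$
Apply the AM–GM inequality to the squared factors and sum over blocks. ∎

*Proof of Lemma 6.* We may assume $KDL\le n$, since otherwise the bound is trivial.

**Step 1: pruning.** The variable $X=m\phi_{J_1}(x)$ has mean $f(x)$. Lemma 5 and $\|x\|\ge1$ give $\mathbb E|X|^{1+\gamma}\le m^\gamma h(x)/L$. Centering increases this moment by a factor of at most $4$. By (F1) and Markov's inequality,
$$\Pr\nolimits_J\big(|f_J(x)-f(x)|>\tfrac14\big)\le128\Big(\frac mK\Big)^\gamma\frac{h(x)}L\le\frac1{16}\quad\text{if }h(x)\le\bar h_K.\tag{3}$$
Let $\pi(x,y)=\Pr_J(|f_J(x)-y|>\frac12)$. If $|\bar f_K(x)-y|>\frac12$, then $\pi\ge\frac12$. If $|f(x)-y|>\frac34$ and $h(x)\le\bar h_K$, then $\pi\ge\frac{15}{16}$. It thus suffices to bound $\mathbb P(\pi\ge\frac12)$.

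**Step 2: a class independent of the width.** Choose an odd $r\in[\log_2n,\log_2n+2]$. For networks $F_1,\dots,F_r$ with $K$ blocks each, let $S$ be the set of $(x,y)$ for which a majority satisfy $|F_k(x)-y|>\frac12$. Each such $S$ is a fixed Boolean combination of $2r$ sets. By (F2), these come from classes of VC dimension at most $CKDL\log n$. Sauer's lemma gives $\log\Pi(2n)\le CKDL\log^3n$. We work on the event in (F3) for this class.

**Step 3: averaging.** Given $\theta$, let $F_1,\dots,F_r$ be independent copies of $f_J$. A point with $\pi\ge\frac12$ lies in $S$ with probability at least $\frac12$. A training point with $|f-y|\le\frac14$ and $h\le\bar h_K$ has $\pi\le\frac1{16}$ by (3). It therefore lies in $S$ with probability at most $2^r16^{-r/2}\le1/n$. Averaging (F3) over $S$ proves the lemma. ∎

*Proof of Theorem 7.* For $u\ge1$, Lemma 4(b) gives
$$\mathbb P_n(h>ub\lambda)\le\frac{\psi(\lambda)}{\psi(u\lambda)}=\frac1{u^2}\Big(\frac{1+\rho\lambda}{1+u\rho\lambda}\Big)^2\le u^{-2}.$$
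If $\rho\ge\eta$, the function $\eta t(1+\rho t)$ is at most $2$ at $t=1/\rho$. Then $\rho\lambda\ge1$, and the bound improves to $4u^{-4}$.

Take $u=\Delta^{-\beta_p/p}$, so that $u^{1/\gamma}=\Delta^{\beta_p-1}$. The choice of $K$ gives $\bar h_K\ge ub\lambda$. Hence the empirical probability in Lemma 6 is at most $4\Delta^{\beta_p}$. Since $1/\gamma\le3$, we also have $KDL\log^3n/n\le C\Delta^{\beta_p}$. ∎

## B PROOF OF THEOREM 8

We first construct a block that responds to $L+1$ types of input. Its gradient on type $0$ is nearly a linear combination of its gradients on the other types, whose size we can prescribe. Let $\bar x=(1,0,\dots,0)$.

**Lemma 13.** *Let $w\ge2L+2$, $\tau>0$ and $\zeta\in(0,1)$. There are matrices $W_2,\dots,W_L$ and vectors $z^0,\dots,z^L\in\mathbb R^w$ with the following property. If $W_1x=z^s$ and $\|x-\bar x\|\le\zeta$, then no hidden preactivation vanishes, and*
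$$\phi(x)=\begin{cases}1&s=0,\\ \tau\zeta&s=1,\\0&s\ge2,\end{cases}\qquad \nabla\phi(x)=O(\zeta)+\begin{cases}E_1+\dots+E_L&s=0,\\ \tau E_s&s\ge1.\end{cases}$$
*The $E_l$ are distinct coordinate vectors independent of $\zeta$. The implied constant depends only on $\tau$ and $L$.*

*Proof.* We first allow offsets that depend on the type, and then realize them with ordinary units.

Take a path $u_1,\dots,u_{L-1}$, with one unit in each hidden layer and with all outgoing weights equal to $1$. Let $E_1$ be the coordinate of the weight from the constant input to $u_1$. For $l\ge2$, let $E_l$ be the coordinate of the path weight leaving $u_{l-1}$. Add the following units, with all unspecified weights zero.

- A branch $v^1$ leaves $u_1$ and runs through layers $2,\dots,L-1$. Its weights are $1$, except for the output weight $\tau$.
- For $2\le s\le L-1$, a branch $v^s$ leaves $u_{s-1}$ with weight $1/\zeta$. It runs through layers $s,\dots,L-1$ with weights $1$, and has output weight $-\zeta$.
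- A single unit $v^L$ in layer $L-1$ has output weight $-1/\zeta$.

Prescribe the activations below, and give all other units preactivation $-1$. The last column is obtained by backpropagating through the active units.

| Type | Active units and their values | Corresponding entries of $\delta$ |
|---|---|---|
| $0$ | all $u_l$ at $1$ | $1$ |
| $1$ | $u_1$ and $v^1$ at $\zeta$ | $\tau$ |
| $2\le s<L$ | $u_{s-1}$ at $\tau$; $u_s,\dots,u_{L-1}$ at $\zeta^2$; $v^s$ at $\zeta$ | $0$; $1$; $-\zeta$ |
| $L$ | $u_{L-1}$ at $\tau$; $v^L$ at $\tau\zeta$ | $1$; $-1/\zeta$ |

The outputs and the matrices $\delta_la_{l-1}^\top$ are as claimed. In each row, $\langle\delta_l,a_l\rangle$ is the same for all hidden layers: it equals $1$, $\tau\zeta$, $0$ and $0$, respectively. The required offsets $o_l^s=z_l-W_la_{l-1}$, for $2\le l\le L-1$, therefore satisfy
$$\langle\delta_l,o_l^s\rangle=\langle\delta_l,a_l\rangle-\langle\delta_{l-1},a_{l-1}\rangle=0.\tag{4}$$

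For each type $s$, add a chain $c^s_1,\dots,c^s_{L-2}$. Its first unit has preactivation $\zeta^2$ on type $s$ and $-1$ on the other types. Connect $c_l^s$ to $c_{l+1}^s$ with weight $1$, to the other chains with weight $-1$, and to the original units of layer $l+1$ with weights $o_{l+1}^s/\zeta^2$.

On type $s$, only chain $s$ is active, and it supplies exactly the required offsets. By (4) and downward induction, $\delta$ vanishes on every chain unit. The only new gradient entries thus have the form $\zeta^2\delta_l=O(\zeta)$.

At most $2L+2$ units are used in each layer. Switch off spare units by giving them preactivation $-1$ in the first layer, and weight $-1$ from the chains in later layers. ∎

*Proof of Theorem 8.* Choose $\vartheta\in(0,\frac16]$ with $((1-\vartheta)(1+\varepsilon))^{-\gamma}\le1-3\vartheta$. For a small $c_1=c_1(L,\vartheta)$, set
$$k=\Big\lfloor\min\Big\{\vartheta m,\ \frac{c_1n}{\log n},\ \frac{c_1n}{\log n}\Big(\frac{m_{\rm eff}}n\Big)^{\beta_p}\Big\}\Big\rfloor,\qquad q=\Big\lfloor\frac{\vartheta m}k\Big\rfloor,\qquad\tau^2=\vartheta\lambda q^\gamma.$$
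For large $n_0$, we have $k\ge1$ and $q\ge\vartheta m/(2k)$. The parameter $\zeta$ will be chosen last, independently of the sample.

**Step 1: the distribution.** Let $\omega_1,\dots,\omega_k$ be distinct unit vectors in $\mathbb R^2$. Let $e_1,\dots,e_L$ be the standard basis of $\mathbb R^L$, and put $e_0=0$. Padding with zeros, define
$$x_{s,i}=(1,\tfrac\zeta2e_s,\tfrac\zeta2\omega_i),\qquad x_*=(1,\tfrac\zeta2e_L,0).$$
Each *rare* point $x_{0,i}$ has mass $1/(20n)$. All other points are *common*. Each $x_{s,i}$ with $s\ge1$ has mass $1/(2kL)$, and $x_*$ has the remaining mass, which is at least $1/4$.

By Chernoff and union bounds, the following counts hold with probability $1-o(1)$:

- each common $x_{s,i}$ occurs at least $n/(4kL)$ times;
- $x_*$ occurs at least $n/8$ times;
- each rare point occurs at most $\log n$ times.

By Markov's inequality, at least half of the rare points are unseen with probability at least $9/10$. Assume that all these events hold.

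**Step 2: the minimum.** For each $i$, take the block of Lemma 13 with first layer
$$W_1(1,\tfrac\zeta2a,\tfrac\zeta2\omega)=z^0+\sum_{s=1}^La_s(z^s-z^0)-M(1-\langle\omega_i,\omega\rangle)\mathbf 1.$$
If $x_{0,i}$ is unseen, replace $z^0$ by $-\mathbf1$. For large $M$, this block is entirely inactive at $x_*$ and at every $x_{s,i'}$ with $i'\ne i$. Use $q$ copies of it, with all matrices multiplied by $q^{-1/L}$.

There remain $m'=m-kq\ge(1-\vartheta)m$ blocks. Make each a single path with outgoing weights $1$, and switch off its other units. Its first preactivation is $-1$ on type $0$, $1-\tau\zeta$ on type $1$, and $1$ on the other types and at $x_*$. Multiply its matrices by $(m')^{-1/L}$.

For $\tau\zeta<1$, the network fits the sample. All its blocks vanish at the unseen rare points, whose total mass is at least $k/(40n)$. This gives (2), and it remains to prove stability.

**Step 3: the gradients.** As $\zeta\to0$, the gradient of the last $m'$ blocks tends to the same vector $v$ at every common point, with
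$$\|v\|^2=L(m')^{-\gamma}\le\lambda\big((1-\vartheta)m_{\rm eff}\big)^{-\gamma}\le(1-3\vartheta)\lambda.$$
Rescale the first and last layers of these blocks by reciprocal factors so that $\|v\|^2=(1-3\vartheta)\lambda$. This leaves $f$ unchanged. By Lemma 13, there are orthonormal vectors $E_{s,i}\perp v$ such that
$$g_*\to v,\qquad g_{s,i}\to v+\tau q^{-\gamma/2}E_{s,i}\quad(s\ge1),\qquad g_{0,i}\to q^{-\gamma/2}\sum_{s=1}^LE_{s,i},$$
where the last limit concerns seen rare points. Put
$$\tilde g_i=\frac1\tau\sum_{s=1}^L(g_{s,i}-g_*),\qquad\kappa=\frac{2Lq^{-\gamma}}\lambda=\frac{2L\vartheta}{\tau^2}.$$
Then $g_{0,i}-\tilde g_i\to0$. Write $\chi=1+\rho h$ and $\chi_\lambda=1+\rho\lambda$. There are only finitely many possible samples, so we can fix one $\zeta$ for which

- every common point has $\lambda/4\le h\le(1-\vartheta)\lambda$;
- every seen rare point has $h\le\kappa\lambda$ and $\eta\chi\|g_{0,i}-\tilde g_i\|^2\le1$.

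**Step 4: stability.** Fix a symmetric $\Sigma$. By Lemma 4(a), it suffices to show that the sum over the sample of
$$Q(g)=\eta\chi^2(g^\top\Sigma g)^2-2\chi\|\Sigma g\|^2$$
is nonpositive. Let $Z=\sum_{i=1}^k\sum_{s=1}^L\big(\|\Sigma g_{s,i}\|^2+\|\Sigma g_*\|^2\big)$.

At a common point, $(g^\top\Sigma g)^2\le h\|\Sigma g\|^2$, $\eta\chi h\le2(1-\vartheta)$ and $\chi\ge\chi_\lambda/4$. Hence $Q(g)\le-\frac12\vartheta\chi_\lambda\|\Sigma g\|^2$. By Step 1, the common points contribute at most
$$-\frac{\vartheta n}{16kL}\,\chi_\lambda Z.\tag{5}$$

At a seen rare point, $|g^\top\Sigma g|\le\|g\|\|\Sigma\tilde g_i\|+\|g-\tilde g_i\|\|\Sigma g\|$. Squaring and using Step 3 gives $Q(g)\le2\eta\chi^2h\|\Sigma\tilde g_i\|^2$. By Cauchy–Schwarz,
$$\sum_i\|\Sigma\tilde g_i\|^2\le\frac{2L}{\tau^2}Z=\frac\kappa\vartheta Z.$$
Moreover, $\eta\lambda\chi_\lambda=2$ and $\chi\le\chi_\lambda\max\{1,\kappa\}$, with $\chi=\chi_\lambda$ if $\rho=0$. The rare points therefore contribute at most
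$$\frac{4\log n}\vartheta\max\{1,\kappa\}^p\,\chi_\lambda Z.\tag{6}$$

The sum of (5) and (6) is nonpositive provided that
$$\frac kn\max\{1,\kappa\}^p\le\frac{\vartheta^2}{64L\log n}.\tag{7}$$
The lower bound on $q$ gives $\kappa\le2\big(2k/(\vartheta m_{\rm eff})\big)^\gamma$. Since $(1-\beta_p)p\gamma=\beta_p$, the choice of $k$ makes both $k/n$ and $(k/n)(k/m_{\rm eff})^{p\gamma}$ at most $c_1/\log n$. Thus (7) holds for small $c_1$. ∎

*Proof of Corollary 9.* For SGD, $m_{\rm eff}^\gamma=\eta_{\max}/\eta$. Take the distribution of Theorem 8 at $\rho=0$ and $\eta=(1-\varepsilon)\eta_{\max}$. Part (a) is the second remark after Theorem 7. Part (b) holds because decreasing $\eta$ preserves the inequality in Lemma 4(a).

For (c), choose $\rho$ so that $\lambda=2Lm^{-\gamma}$. Then $\eta\lambda\le1\le\rho\lambda$, so $\rho\ge\eta$, and $m_{\rm eff}=2^{1/\gamma}$. A single path computes the constant $1$ with $h\le L+1$, and its $m$-fold replication is stable by Lemma 4(c). Theorem 7 gives the error bound. ∎

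## C PROOF OF THEOREM 10

Fix the sample. Write one step as $\Phi_t(\theta)=\theta-\eta_tG_{i_t}(\theta)$, where $G_i(\theta)=\nabla\ell_i(\theta+\rho\nabla\ell_i(\theta))$. Let $\mu_i=h_i(1+\rho h_i)$, and define $V(z)=\mathbb E\log|1-\eta_tz|$ for $z\in\mathbb C$. The function $V$ is continuous, and $\mathbb E\log^2|1-\eta_tz|$ is locally bounded. We claim that, almost surely, any limiting minimum satisfies
$$\frac1n\sum_iV(\mu_i)\le0.\tag{8}$$

**Step 1: densities are preserved.** Each $G_i$ is polynomial on each of finitely many semialgebraic pieces, and so is locally polynomial almost everywhere. At such a point, $\det(I-\eta_t\nabla G_i)$ vanishes for only finitely many $\eta_t$. By Fubini's theorem, almost surely every $\Phi_t$ is a local diffeomorphism almost everywhere. Hence, conditionally on all indices and step sizes, every $\theta_t$ has a density.

**Step 2: volume expands near a minimum that violates (8).** Let the left side of (8) equal $4a>0$ at a minimum $\theta^\circ$. On a small open ball $U$ around $\theta^\circ$, every $G_i$ is a polynomial. The matrix $\nabla G_i(\theta^\circ)=H_i+\rho H_i^2$ has rank at most one and trace $\mu_i$.

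For small $U$ and $\theta_t\in U$, the variable $\log|\det\nabla\Phi_t(\theta_t)|$ therefore has conditional mean at least $3a$ and bounded conditional variance. Fix $T$, and let $\Psi_t=\Phi_{t-1}\circ\dots\circ\Phi_T$. By the martingale strong law, almost surely on the event that all iterates from time $T$ onward lie in $U$,
$$|\det\nabla\Psi_t(\theta_T)|\ge e^{2at}\quad\text{for all large }t.\tag{9}$$

**Step 3: there are few preimages.** By Bézout's theorem, any point has at most $N$ nonsingular preimages in $U$ under one step. Here $N\ge2$ depends only on the architecture. Let $\epsilon=\max_i\sup_U\|\nabla G_i-\nabla G_i(\theta^\circ)\|$. If $\min\{1,|1-\eta_t\mu_{i_t}|\}>\eta\epsilon$, then $\Phi_t$ is injective on $U$. Shrink $U$ so that this condition fails with probability less than $a/\log N$.

Now fix a typical sequence of indices and step sizes. For large $t$, any point has at most $e^{at}$ nonsingular preimages under $\Psi_t$ whose trajectories remain in $U$. Let $U_t$ be the set of starting points at time $T$ that remain in $U$ through time $t$ and satisfy the inequality in (9) at time $t$. The area formula gives
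$$\operatorname{vol}(U_t)\le e^{-at}\operatorname{vol}(U).$$
Hence $\liminf_tU_t$ is a null set. By Steps 1 and 2, the iterates almost surely do not remain in $U$ from any time $T$ onward. Countably many such balls cover all minima that violate (8), which proves the claim.

**Step 4: generalization.** For $s=\eta\mu>0$, direct integration gives $V(\mu)=(1-1/s)\log|s-1|-1$, extended continuously at $s=1$. Considering $s\le1$, $1<s<2$ and $s\ge2$ separately shows that $V(\mu)\ge\frac12\log_+s-2$. This also holds at $s=0$. Thus (8) implies $\frac1n\sum_i\log_+(\eta\mu_i)\le4$.

If $h_i>u\lambda$ with $u\ge1$, then $\eta\mu_i>2u$. Hence $\mathbb P_n(h>u\lambda)\le4/\log(2u)$. Take $u=\Delta^{-\gamma/2}$, so that $\bar h_K\ge u\lambda$. Lemma 6 bounds the error by
$$\frac{16}{\log(2u)}+C\sqrt\Delta+C\,\frac{\log(1/\alpha)}n,$$
and the first two terms are at most $C/\log(2/\Delta)$. ∎

## D PROOFS OF PROPOSITIONS 11 AND 12

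*Proof of Proposition 11.* Let $R=\|x\|$ and $h^\circ=LR^{2/L}$. Lemma 5 with $m=1$ gives $h_i\ge h^\circ$ at every dense minimum. If one of them is stable, Lemma 4(b) forces $h^\circ/b\le\lambda$.

Following Wen et al. (2023), give example $i$ its own path. Its first preactivation is $R^{1-1/L}-M(R^2-\langle x_i,x\rangle)$, its inner weights are $R^{-1/L}$, and its output weight is $y_iR^{-1/L}$. Set all other hidden-to-hidden weights to $-1$, and switch off spare first-layer units.

For large $M$, only path $i$ is active on $x_i$, and the network fits the sample. The gradients $g_i$ are orthogonal, with $h_i=h^\circ$. Hence $\|H_B\|=h^\circ/b\le\lambda$ for every batch, and the minimum is stable. As $M\to\infty$, the set on which some unit is active shrinks to the training inputs, which have probability zero. ∎

*Proof of Proposition 12.* Let $\epsilon>0$. In layers $1,\dots,L-2$, place three disjoint subnetworks:

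- a large copy of the hidden layers of $F$, with every matrix multiplied by $1/\epsilon$;
- a small copy, with the first matrix multiplied by $\epsilon^2$;
- a path carrying the constant $\epsilon^2$.

Let $F_1$ and $F_2$ be the linear readouts of the large and small copies, rescaled so that both equal $F$. With $M=\epsilon^{-L}$, place four units in layer $L-1$:
$$s_\pm=\sigma(\pm\epsilon F_2),\qquad t_\pm=\sigma\big(\epsilon^2\pm M(F_1-F_2)\big).$$
The output $(s_+-s_-)/\epsilon+(t_+-t_-)/(2M)$ equals $F$ everywhere.

We need the edges just used to be present, and all edges from the large copy to $s_\pm$ to be absent. This finite pattern does not depend on $\epsilon$. It occurs independently, with a fixed positive probability, on disjoint groups of units. It is therefore present with probability tending to one.

Give unused units preactivation $-1$ in the first layer and incoming weights $-1$ in later layers. Set all remaining weights to zero.

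On a training input, $\delta$ vanishes on the small copy and on the constant path, by cancellation. On layer $l$ of the large copy, it is $O(\epsilon^l)$. All activations in layer $l\le L-2$ are $O(\epsilon^{-l})$. Hence the gradient in each of the first $L-2$ layers is $O(\epsilon)$.

The weights into $t_\pm$ have gradient $O(\epsilon^L\epsilon^{-(L-2)})$. The weights into $s_\pm$ have gradient $O(\epsilon^{-1}\epsilon^2)$, because the edges from the large copy are absent. The output weights have gradient $O(\epsilon)$. Thus $\max_ih_i=O(\epsilon^2)$, and Lemma 4(c) gives stability for sufficiently small $\epsilon$. ∎
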